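# Decentralized Coded Caching with Arbitrary File Sizes: The Exact Many-User, Large-Library Tradeoff under Linear Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** For files of unequal sizes, the memory–load tradeoff of coded caching is known exactly only in very small systems. This paper determines it in the limit of many users and many files, over all schemes with linear placement and arbitrary delivery. The placement may be centralized and may code across files. The optimum is attained by an uncoded decentralized scheme that cuts the files into layers and caches a layer shared by $n$ files at fraction $\min\{1,\sqrt{x/n}\}$, where $x$ is chosen to fill the cache. Cache sizes may differ. We assume that many active users have the smallest cache size and that their caching fractions stay bounded away from zero. The same limit holds for the average load unless some files are very unpopular. The main step is a converse bound with an explicit error term, which can strictly exceed the acyclic index coding bound. We also show that caching one optimized fraction of each file, with zero-padded delivery, can lose an unbounded factor.

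## I. Introduction

In coded caching, introduced by Maddah-Ali and Niesen [1], users fill their caches before making requests, and a server then satisfies all requests with one multicast message. In the decentralized version [2], the caches are filled independently and without knowing which users will be active. For equal file sizes and equal cache sizes, the optimal load is known under uncoded placement [3], [4], and within a factor of about two under arbitrary placement [5].

Unequal sizes have been studied in two ways. The first seeks constant-factor guarantees. In [6], S. Wang *et al.* treat unequal caches and equal files. In [7], Zhang *et al.* treat unequal files and equal caches, with a gap logarithmic in the number of users. This gap is reduced to a constant in [8]. The second way optimizes the parameters of a class of schemes. In [9], Daniel and Yu do so for centralized schemes. In [10], the starting point of this paper, Q. Wang, Cui, Jin, Zou, Li and Xiong do so for decentralized schemes with arbitrary file and cache sizes. They assign a caching fraction to each pair of a file and a cache size, and compute stationary points of the resulting nonconvex problems. In [11], Deng and Dong optimize a related class.

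Converse bounds for unequal files are also of two kinds. Those in [7], [8], [10] allow any placement but leave a gap. Those in [3], [11], [12] assume uncoded placement and use the acyclic index coding bound or the equivalent genie argument. Exact tradeoffs are known for two users under uncoded placement [11], [12], and for two users and two files under any placement [13]. The general problem is stated as open in [11], [12], even for uncoded placement.

We solve this problem for large systems under linear placement. The contributions are as follows.

- We optimize a class of layer-based decentralized schemes in closed form. Each user needs to know only the file sizes and its own cache size. The resulting load guarantee holds for every set of active users and every request vector.
- We prove a converse for every linear placement and every delivery scheme (Theorem 1). It gives the exact limiting worst-case load when the library is large, many active users have the smallest cache, and that cache is not too small (Theorem 2). Under a lower bound on the file popularities, it also gives the exact limiting average load.
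- We show that the acyclic bound cannot prove this result, and that even the globally optimal scheme in the class of [10] can lose an unbounded factor. We also show that, for some libraries, every placement for $L$ users loses a factor $\Omega(L^{1/3})$ on some active set. A decentralized optimality theorem therefore needs some restriction on the active set.

The achievable scheme combines known ideas: the delivery procedure of [2], layering as used for scalable content in [14], and square-root memory allocation as in [15]. Caching a larger fraction of larger files appears in [7]. The new part is the converse. Its tools are a slope filtration of Harder–Narasimhan type [16], a finite Brascamp–Lieb inequality [17], Topkis's monotonicity argument [18], and a leave-one-out step of the kind used in algorithmic stability [19]. We prove the forms that we need.

## II. Problem Setting

A server holds $N$ independent files $W_1,\dots,W_N$ and reaches $L$ users over an error-free broadcast link. File $n$ consists of $FV_n$ independent uniform symbols of a finite field, and user $l$ can store $FM_l$ symbols. All sizes and loads are measured in units of $F$ symbols. We let $F\to\infty$ before any other limit and ignore rounding. Order the files so that $V_1\ge\dots\ge V_N>0$, and put
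$$V_{N+1}\triangleq0,\qquad \Delta_n\triangleq V_n-V_{n+1},\qquad S\triangleq\sum_nV_n=\sum_n n\Delta_n,\qquad \bar V\triangleq S/N .$$
We assume $0<M_l\le S$.

In the placement phase, user $l$ stores a function $Z_l$ of the library. The placement is *linear* if every $Z_l$ is a linear function of the library symbols. This includes uncoded placement, MDS-coded placement and linear coding across files. The functions may depend on a public random seed that is independent of the files and requests.

In the delivery phase, each user $l$ in an active set $\mathcal L_a$ requests a file $d_l$, and the request vector is made public. The server sends a message $Y$, and user $l$ decodes $W_{d_l}$ from $(Y,Z_l)$. Encoding and decoding may be nonlinear. The length of $Y$ may depend on the requests and the seed, and the *load* is this length averaged over the seed. A scheme is *admissible* if its error probability tends to zero for every request vector.

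The worst-case load is the maximum load over request vectors. The average load is the expected load when requests are drawn independently from a popularity distribution $(p_n)$. Let $p_{\min}\triangleq\min_np_n$.

We write $R^*_{\rm wst}$ and $R^*_{\rm avg}$ for the infima of these two loads over admissible schemes with linear placement. In these infima the placement may be centrally designed with knowledge of $\mathcal L_a$ and $(p_n)$. Clearly $R^*_{\rm avg}\le R^*_{\rm wst}$.

## III. Layer-based Decentralized Coded Caching

Cut file $m$ into segments of sizes $\Delta_m,\dots,\Delta_N$. *Layer $n$* consists of the segments of index $n$, one from each of the files $1,\dots,n$. User $l$ chooses fractions $q_{l,n}\in(0,1]$ with $\sum_nn\Delta_nq_{l,n}\le M_l$.

**Algorithm 1 (Layer-based Decentralized Coded Caching).**

*Placement.* User $l$ stores an independent, uniformly random fraction $q_{l,n}$ of every segment in layer $n$.

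*Delivery (the procedure of [2], applied to each layer).* For every layer $n$ and every nonempty $\mathcal T\subseteq\mathcal L_a$, the server sends the zero-padded sum
$$\sum_{l\in\mathcal T:\ d_l\le n}W^{(n)}_{d_l,\mathcal T\setminus\{l\}} .$$
Here $W^{(n)}_{m,\mathcal T}$ is the part of file $m$ in layer $n$ that is stored by the users in $\mathcal T$ and by no other active user.

**Lemma 1 (Load).** Algorithm 1 is admissible. For every active set and every request vector, its load is at most
$$\sum_n\Delta_n\max_{l\in\mathcal L_a}\Big(\frac1{q_{l,n}}-1\Big).$$

*Proof.* A user in $\mathcal T$ knows every summand except its own, so each user recovers all its missing symbols. Let
$$Q_n(\mathcal T)\triangleq\prod_{l\in\mathcal T}q_{l,n}\prod_{l\in\mathcal L_a\setminus\mathcal T}(1-q_{l,n}).$$
By the law of large numbers, the size of the summand of user $l$ tends to $\Delta_nQ_n(\mathcal T)(1/q_{l,n}-1)$. The claim follows from $\sum_{\mathcal T}Q_n(\mathcal T)=1$. ∎

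## IV. Load Minimization

### A. Problem Formulation

The bound in Lemma 1 does not involve the number of active users. We let a user with cache size $M$ solve the following problem on its own.

**Problem 1 (Layer Fraction Optimization).**
$$R^\circ(M)\triangleq\min_{\mathbf q\in(0,1]^N}\ \sum_n\Delta_n\Big(\frac1{q_n}-1\Big)\qquad\text{s.t.}\quad\sum_nn\Delta_nq_n\le M .$$

### B. Solution

Define the *water level* $x\in(0,N]$ and the number $\tau\in(0,1]$ by
$$\sum_n\Delta_n\min\{n,\sqrt{nx}\}=M,\qquad \tau\triangleq\sqrt{x/N}.\tag{1}$$
The left side increases continuously and strictly from $0$ to $S$, so $x$ is well defined.

**Lemma 2 (Square-root Water-filling).** Problem 1 is solved by $q_n=\min\{1,\sqrt{x/n}\}$, and
$$R^\circ(M)=\sum_n\Delta_n\Big(\sqrt{n/x}-1\Big)^+.\tag{2}$$
If every user applies this solution to its own cache size, Algorithm 1 has load at most $R^\circ(\min_{l\in\mathcal L_a}M_l)$ for every active set and every request vector.

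*Proof.* The stated $q_n$ minimizes $1/q+nq/x$ on $(0,1]$, and the memory constraint is tight by (1). Hence these fractions are optimal. Each is nondecreasing in $M$, so the last claim follows from Lemma 1. ∎

Thus $\tau=q_N$ is the smallest caching fraction. From (1) and (2),
$$\tau\ge\frac{M}{NV_1},\qquad R^\circ(M)\le\frac Sx=\frac{\bar V}{\tau^2}.\tag{3}$$

## V. Converse Bound and Exact Tradeoff

Algorithm 1 uses no coordination between caches, no coding in the caches and no coding between layers. The next theorem bounds the total gain available from all three under linear placement.

**Theorem 1 (Converse Bound).** Suppose that $K$ active users have cache sizes at most $M\in(0,S]$. Let $\tau$ be given by (1), and put
$$g_{\rm wst}\triangleq\min\{\tau K/2,\ \tau^2N\},\qquad g_{\rm avg}\triangleq\min\{\tau^2KNp_{\min},\ \tau^2N\}.$$
For $\bullet\in\{{\rm wst},{\rm avg}\}$, if $g_\bullet\ge4$, then
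$$R^*_\bullet\ \ge\ R^\circ(M)-\frac{4\bar V}{\tau^2}\cdot\frac{\ln g_\bullet}{\sqrt{g_\bullet}} .$$

*Proof.* See Appendices A and B.

The proof sorts the library by how widely its parts are cached. It then compares what the users lack with what the message can convey to them, below every threshold at once. These comparisons are added with weights that depend on both the threshold and the size rank of the requested file.

**Theorem 2 (Exact Tradeoff under Linear Placement).** Consider a sequence of systems in which $N\to\infty$ and $K\to\infty$ at arbitrary relative rates.

(i) Fix $\epsilon>0$. Suppose that $K$ active users have the smallest active cache size $M$, and that $\tau\ge\epsilon$. The latter holds whenever $M\ge\epsilon NV_1$. Then, uniformly over the file sizes and the other cache sizes,
$$R^*_{\rm wst}=R^\circ(M)-o(\bar V).$$

(ii) Suppose that $G_N(v)\triangleq\frac1N|\{n:V_n>v\}|$ converges in $L^1(0,\infty)$ to a function $G$. Suppose also that the smallest and the $K$-th smallest active cache sizes are both $(m+o(1))N$, where $0<m<\int G$. Then
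$$R^*_{\rm wst}\ \to\ \int_0^\infty\Big(\frac{\sqrt{G(v)}}{\tau}-1\Big)^+dv,\qquad\text{where }\tau\text{ solves}\quad\int_0^\infty\min\big\{G(v),\tau\sqrt{G(v)}\big\}\,dv=m .\tag{4}$$

If $KNp_{\min}\to\infty$, both statements also hold for $R^*_{\rm avg}$. In each case, Algorithm 1 with the fractions of Lemma 2 attains the stated asymptotic load.

*Proof.* See Appendix C.

The popularity condition holds for every Zipf distribution with fixed exponent $0\le\gamma<1$, because then $Np_{\min}\ge1-\gamma$. No relation between popularity and file size is needed. Under the conditions of Theorem 2, neither the popularity nor the extra memory of the larger caches affects the limit.

## VI. Comparisons

### A. Numerical Examples

For exponentially distributed file sizes of mean one, (4) gives
$$R^*_{\rm wst}\to2\Big(\frac1\tau-1+\ln\tau\Big),\qquad\tau=1-\sqrt{1-m}.$$
At $m=0.19$ this is $13.39$. Equal files with the same total size give $1/m-1=4.26$.

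Next, let one quarter of the files have size $2$ and the rest size $1$, and let every cache have size $3N/8$. Then $\tau=1/4$, and the limiting optimal load is $4$. The worst-case converse of [10, Lemma 3], which also covers nonlinear placement, tends to $1.5$.

The acyclic bound also falls short in this example. For an ordered list of users with distinct requests, it adds up, over $j$, the part of the $j$-th user's file that is absent from the first $j$ caches. Consider the feasible placement that independently caches a fraction $3/8$ of each large file and $1/4$ of each small file. For this placement, every acyclic bound is at most
$$\sum_{j\ge1}\max\{2(5/8)^j,(3/4)^j\}<3.79 .$$
Hence no maximization or averaging of acyclic bounds proves Theorem 2, even for uncoded placement.

### B. One Fraction per File

For $K$ users with equal caches, the schemes of [10] cache a random fraction $q_n$ of file $n$, where $\sum_nq_nV_n\le M$. Their worst-case load is
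$$\max_{\mathbf d}\sum_{\mathcal T\ne\emptyset}\ \max_{l\in\mathcal T}\ q_{d_l}^{|\mathcal T|-1}(1-q_{d_l})^{K-|\mathcal T|+1}V_{d_l}.\tag{5}$$

**Lemma 3 (Unbounded Loss).** Let the library have equally many files of each of the sizes $1,2,\dots,2^{B-1}$, and let $M=S-N/2$. Then $R^\circ(M)\le1$. The minimum of (5) over all feasible $\mathbf q$ has limit inferior at least $B/4$ as $K\to\infty$.

*Proof.* See Appendix D.

### C. An Unknown Number of Active Users

In [10], the unknown number of active users is replaced by an estimate. Theorem 2 shows that no estimate is needed in its regime. If the active set may be either small or large, however, a large loss can be unavoidable.

**Lemma 4 (No Placement Suits All Active Sets).** For every positive integer $c$, there is a system of $L=72c^3$ users with equal caches that has the following property. For every placement, linear or not, there is an active set on which the worst-case load exceeds $c$ times the value of $R^*_{\rm wst}$ for that set.

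*Proof.* See Appendix E.

## VII. Conclusion

We determined the memory–load tradeoff for arbitrary file sizes under linear placement, for large libraries and many users with the smallest cache, when the caching fractions stay bounded away from zero. The tradeoff is given by square-root water-filling over layers and is attained by an uncoded decentralized scheme. The converse relies on sums and intersections of subspaces, and does not cover nonlinear placement. That case remains open, as does the exact tradeoff for a general fixed number of users.

## Appendix A: Auxiliary Lemmas

Fix $F$ and the seed. Let $X$ be the space of linear forms in the library symbols. We identify a subspace $A\subseteq X$ with the random variable that lists the values of its forms. The files and the caches are such subspaces. Entropies are in units of $F$ symbols, so $H(A)=\dim A/F$ and $H(X)=S$. The pair $(A,A')$ is equivalent to $A+A'$. For subspaces $U\subseteq A$ and $E$,
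$$I(A;E|U)=H(A\cap E)-H(U\cap E).$$

The first lemma passes from subspaces to arbitrary messages. It is a conditional Brascamp–Lieb inequality, and the proof follows the critical-subspace induction of [17].

**Lemma 5.** Let $U\subseteq U'$ and $E_1,\dots,E_K$ be subspaces, and let $w_1,\dots,w_K,\lambda\ge0$. Suppose that
$$\sum_kw_kI(A;E_k|U)\le\lambda H(A|U)\qquad\text{for all subspaces }A\text{ with }U\subseteq A\subseteq U'.\tag{6}$$
Then every finite random variable $Y$ satisfies
$$\sum_kw_k\big[I(Y;E_k|U)-I(Y;E_k|U')\big]\le\lambda I(Y;U'|U).\tag{7}$$

*Proof.* We use induction on $\dim U'-\dim U$. The case $U=U'$ is trivial. The nonnegative vectors $(\mathbf w,\lambda)$ that satisfy (6) form a pointed polyhedral cone, and (7) is linear in $(\mathbf w,\lambda)$. It suffices to consider a vector on an extreme ray.

Suppose that (6) is tight for some $A$ strictly between $U$ and $U'$. Then the hypothesis holds for the pair $(U,A)$. Subtracting the tight inequality shows that it also holds for $(A,U')$. Adding the two inductive conclusions gives (7).

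Otherwise, the only nontrivial constraint in (6) that can be tight is the one for $A=U'$. An extreme ray in $\mathbb R^{K+1}$ needs $K$ independent tight constraints, so at most two coordinates of $(\mathbf w,\lambda)$ are nonzero. Let $D_k$ be the bracket in (7). By the chain rule,
$$D_k=I(Y;U'|U)-I(Y;U'|E_k,U)=I(U';E_k|U)-I(U';E_k|Y,U).$$
Hence $D_k\le I(Y;U'|U)$ and $D_k\le I(U';E_k|U)$.

If $\lambda=0$, the second bound and (6) with $A=U'$ give (7). If $\lambda>0$, at most one weight $w_k$ is nonzero. When $w_k\le\lambda$, the first bound gives (7). When $w_k>\lambda$, take $A=U+(E_k\cap U')$. Then $H(A|U)=I(A;E_k|U)=I(U';E_k|U)$, and (6) forces this number to be zero. So $D_k\le0$, and (7) holds. ∎

Call a function $\Phi(A)=\sum_kw_kH(A\cap E_k)-\lambda H(A)$, with $w_k\ge0$ and $\lambda\in\mathbb R$, an *objective*. The next lemma is the argument of [18] for subspaces.

**Lemma 6.** Among the subspaces containing a given subspace $P$, an objective $\Phi$ has a largest maximizer $U(\Phi,P)$. If $P\subseteq P'$ and $\Phi'$ is an objective for which $\Phi'-\Phi$ is nondecreasing under inclusion, then $U(\Phi,P)\subseteq U(\Phi',P')$.

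*Proof.* Since $(A+A')\cap E\supseteq(A\cap E)+(A'\cap E)$, every objective satisfies $\Phi(A+A')+\Phi(A\cap A')\ge\Phi(A)+\Phi(A')$. Let $A$ and $A'$ be any maximizers of the first and second problems. As $A\cap A'\supseteq P$,
$$\Phi'(A+A')-\Phi'(A')\ge\Phi(A+A')-\Phi(A')\ge\Phi(A)-\Phi(A\cap A')\ge0 .$$
Thus $A+A'$ is also a maximizer of the second problem. For identical problems, this shows that a largest maximizer exists. In general, it gives the inclusion. ∎

The last lemma describes a linear placement by the statistics that an uncoded placement would have. The number $\alpha_{n,i}$ plays the role of the amount of file $n$ that is cached by a fraction $s_i$ of the users.

**Lemma 7.** Let $Z_1,\dots,Z_K$ be subspaces with $H(Z_k)\le M$. There are subspaces $X=P_0\supsetneq\dots\supsetneq P_J=0$, numbers $0\le s_1\le\dots\le s_J\le1$, and numbers $\alpha_{n,i}\ge0$ such that
$$\frac1K\sum_kI(A;Z_k|P_i)\le s_iH(A|P_i)\qquad\text{for all }i\ge1\text{ and all subspaces }A\supseteq P_i,\tag{8}$$
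$$\sum_i\alpha_{n,i}=V_n,\qquad\sum_{n,i}s_i\alpha_{n,i}\le M.\tag{9}$$
Moreover, for every set $\mathcal B$ of files and every $h\in\{1,\dots,J\}$,
$$\frac1K\sum_kH(W_{\mathcal B}|Z_k,P_h)\ge\sum_{n\in\mathcal B}b_{n,h},\qquad\text{where }b_{n,h}\triangleq\sum_{i\le h}(1-s_i)\alpha_{n,i}.\tag{10}$$

*Proof.* Start from the zero subspace. From the current subspace $P\ne X$, move to a subspace $A\supsetneq P$ that maximizes the slope
$$\frac{\frac1K\sum_kI(A;Z_k|P)}{H(A|P)}\in[0,1].$$
Index the resulting chain backwards, and let $s_i$ be the slope of the step from $P_i$ to $P_{i-1}$. Then (8) holds. The slope of two consecutive steps taken together is a weighted mean of their slopes, so maximality gives $s_{i-1}\le s_i$.

Define
$$\alpha_{n,i}\triangleq H(W_n|P_i,W_1,\dots,W_{n-1})-H(W_n|P_{i-1},W_1,\dots,W_{n-1})\ge0 .$$
Then $\sum_i\alpha_{n,i}=V_n$ and $\sum_n\alpha_{n,i}=H(P_{i-1}|P_i)$. Also $\sum_is_iH(P_{i-1}|P_i)=\frac1K\sum_kH(Z_k)\le M$. This proves (9).

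By (8), Lemma 5 applies to $(U,U')=(P_i,P_{i-1})$ with $E_k=Z_k$, $w_k=1/K$, $\lambda=s_i$ and $Y=W_{\mathcal B}$. Summing over $i\le h$ gives
$$\frac1K\sum_kI(W_{\mathcal B};Z_k|P_h)\le\sum_{i\le h}s_i\big[H(W_{\mathcal B}|P_i)-H(W_{\mathcal B}|P_{i-1})\big].$$
Subtracting both sides from $H(W_{\mathcal B}|P_h)$, we obtain
$$\frac1K\sum_kH(W_{\mathcal B}|Z_k,P_h)\ge(1-s_h)H(W_{\mathcal B}|P_h)+\sum_{1\le i<h}(s_{i+1}-s_i)H(W_{\mathcal B}|P_i).$$
All coefficients on the right are nonnegative. The chain rule gives $H(W_{\mathcal B}|P_i)\ge\sum_{n\in\mathcal B}\sum_{j\le i}\alpha_{n,j}$. After this substitution, the coefficient of $\alpha_{n,j}$ is $1-s_j$ for $j\le h$, which proves (10). ∎

## Appendix B: Proof of Theorem 1

Label the $K$ users $1,\dots,K$. Fix $F$ and the seed, and apply Lemma 7 to their caches. Entropies are taken over the file contents for a fixed request vector, and $\mathbb E$ averages over requests. Let $\xi$ be the maximum of $H(W_{d_k}|Y,Z_k)$ over $k$ and all request vectors. Write $g=g_\bullet$ and
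$$\eta\triangleq\sqrt{\frac{\ln g}{g}},\qquad\beta\triangleq\frac2{\sqrt g},\qquad\Lambda\triangleq1+2\eta+\frac1g .$$
Note that $\eta,\beta\le1$ and $x=\tau^2N\ge g$.

**Step 1: Weights.** Let $\vartheta(u)\triangleq\min\{1,\sqrt{x/u}\}$ and $\vartheta_n\triangleq\int_{n-1}^n\vartheta(u)\,du$. The integral $\int_0^n\vartheta$ equals $n$ for $n\le x$, and $2\sqrt{nx}-x$ otherwise. Hence (1) and (2) give
$$\sum_n\vartheta_nV_n-M=\sum_n\Delta_n\Big(\int_0^n\vartheta-\min\{n,\sqrt{nx}\}\Big)=xR^\circ(M).\tag{11}$$
Define
$$t_n\triangleq\min\{\vartheta_n,1-\beta\},\qquad y_n(s)\triangleq\frac{(t_n-s)^+}{1-s}\ \ (0\le s<1),\qquad y_n(1)\triangleq0 .$$
The function $y_n$ is continuous and nonincreasing, and $0\le y_n\le\vartheta_n$. For $0<s<1$, Jensen's inequality gives
$$\sum_n(t_n-s)^+\le\int_0^\infty(\vartheta(u)-s)^+du=\int_s^1\frac x{t^2}\,dt=\frac{x(1-s)}s .$$
Therefore
$$s\sum_ny_n(s)\le x\qquad\text{for all }s\in[0,1].\tag{12}$$

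Put $s_{J+1}\triangleq1$ and $c_{n,h}\triangleq y_n(s_h)-y_n(s_{h+1})\ge0$. We have $|y_n'(s)|\le1/(1-s)$ almost everywhere, and $y_n(s)=0$ for $s\ge1-\beta$. Hence
$$\sum_{h=1}^J\max_nc_{n,h}\le\int_0^{1-\beta}\frac{ds}{1-s}=\ln\frac1\beta .\tag{13}$$

Draw the requests of all active users independently from a distribution $\pi$. For the worst-case load, take $\pi_n=\vartheta_n/\sum_j\vartheta_j$. For the average load, take $\pi_n=p_n$. Define the random subspaces and weights
$$E_k\triangleq Z_k+W_{d_k},\qquad w_{k,i}\triangleq\frac{y_{d_k}(s_i)}{xK\pi_{d_k}}\quad(1\le i\le J+1).$$
The weights are nonincreasing in $i$, and $w_{k,J+1}=0$.

In the first case, $\sum_j\vartheta_j\le2\sqrt{Nx}$ gives $w_{k,i}\le2/(\tau K)$. In the second case, $w_{k,i}\le1/(xKp_{\min})$. The mean $\bar w_i\triangleq\mathbb Ew_{k,i}=\sum_ny_n(s_i)/(xK)$ does not depend on $k$. Using (12) and $y_n\le1$, we have in both cases
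$$w_{k,i}\le\frac1g,\qquad Ks_i\bar w_i\le1,\qquad\mathbb E\sum_kw_{k,i}V_{d_k}\le\frac Sx .\tag{14}$$

**Step 2: Side information adapted to the requests.** For $1\le i\le J$ and $\lambda\in\mathbb R$, let $U_i(\lambda)$ be the largest maximizer of
$$\sum_kw_{k,i}H(A\cap E_k)-\lambda H(A)\qquad\text{over subspaces }A\supseteq P_i .$$
Define $U_i^k(\lambda)$ in the same way with the $k$-th term removed. This subspace is independent of $d_k$. Lemma 6 gives
$$U_{i+1}(\lambda)\subseteq U_i(\lambda),\qquad U_i(\lambda)\subseteq U_i^k(\lambda-1/g)\subseteq U_i(\lambda-1/g).\tag{15}$$
For the first and last inclusions, the objectives differ by a nonnegative combination of the terms $H(A\cap E_k)$. For the middle one, they differ by $H(A)/g-w_{k,i}H(A\cap E_k)$, which is nondecreasing because $w_{k,i}\le1/g$.

We show that $U_i(1+2\eta)$ is on average only slightly larger than $P_i$. Let $v(\lambda)\triangleq\mathbb EH(U_i(\lambda)|P_i)\le S$. Then
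$$\begin{aligned}
\lambda v(\lambda)&\overset{(a)}\le\mathbb E\sum_kw_{k,i}\,I(U_i(\lambda);E_k|P_i)\\
&\overset{(b)}\le\mathbb E\sum_kw_{k,i}\,I(U_i^k(\lambda-1/g);Z_k|P_i)+\frac Sx\\
&\overset{(c)}\le\bar w_i\,\mathbb E\sum_kI(U_i(\lambda-1/g);Z_k|P_i)+\frac Sx\\
&\overset{(d)}\le v(\lambda-1/g)+\frac Sx .
\end{aligned}$$
Here (a) compares the maximizer with $A=P_i$. Step (b) uses $I(A;E_k|P_i)\le I(A;Z_k|P_i)+V_{d_k}$, together with (14) and (15). Step (c) uses the independence of $w_{k,i}$ and $U_i^k$, followed by (15). Step (d) uses (8) and (14).

For $\lambda\ge1+\eta$, it follows that $v(\lambda)\le(v(\lambda-1/g)+S/x)/(1+\eta)$. Apply this at $\lambda=1+2\eta-j/g$ for $j=0,\dots,\lfloor\eta g\rfloor$. Since $\ln(1+\eta)\ge\eta/2$ and $x\ge g$,
$$\mathbb EH(U_i(1+2\eta)|P_i)\le S(1+\eta)^{-\eta g}+\frac S{\eta x}\le\frac S{\sqrt g}+\frac S{\sqrt{g\ln g}}\le\beta S .\tag{16}$$

**Step 3: What the message must carry.** Put $U_i\triangleq U_i(\Lambda)$ and $U_0\triangleq X$. Since $U_i$ is a maximizer, every subspace $A\supseteq U_i$ satisfies
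$$\sum_kw_{k,i}I(A;E_k|U_i)\le\Lambda H(A|U_i).$$
Apply Lemma 5 to each pair $(U_i,U_{i-1})$ and the multicast message $Y$, and sum over $i$. The right sides add up to $\Lambda I(Y;X|U_J)\le\Lambda H(Y)$. Since $I(Y;E_k|U_0)=0$, summation by parts on the left gives
$$\Lambda H(Y)\ge\sum_k\sum_{h=1}^J(w_{k,h}-w_{k,h+1})\,I(Y;E_k|U_h).$$
Decodability and (15) give
$$I(Y;E_k|U_h)\ge I(Y;W_{d_k}|Z_k,U_h)\ge H\big(W_{d_k}\big|Z_k,U_h^k(1+2\eta)\big)-\xi .$$
We now take expectations. First average over $d_k$, which is independent of $U_h^k(1+2\eta)$. Then enlarge this subspace to $U_h(1+2\eta)$ by (15). The result is
$$x\Lambda\,\mathbb EH(Y)\ge\sum_{n,h}c_{n,h}a_{n,h}-N\xi,\qquad a_{n,h}\triangleq\frac1K\sum_k\mathbb EH\big(W_n\big|Z_k,U_h(1+2\eta)\big).\tag{17}$$

**Step 4: What the users still lack.** For every set $\mathcal B$ of files, subadditivity of entropy, (10) and (16) give
$$\sum_{n\in\mathcal B}a_{n,h}\ge\frac1K\sum_kH(W_{\mathcal B}|Z_k,P_h)-\mathbb EH(U_h(1+2\eta)|P_h)\ge\sum_{n\in\mathcal B}b_{n,h}-\beta S .$$
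Choosing $\mathcal B=\{n:b_{n,h}>a_{n,h}\}$ shows that $\sum_n(b_{n,h}-a_{n,h})^+\le\beta S$ for every $h$. By (13),
$$\sum_{n,h}c_{n,h}a_{n,h}\ge\sum_{n,h}c_{n,h}b_{n,h}-\beta S\ln\frac1\beta .\tag{18}$$
Since $\sum_{h\ge i}c_{n,h}=y_n(s_i)$, we also have
$$\sum_{n,h}c_{n,h}b_{n,h}=\sum_{n,i}y_n(s_i)(1-s_i)\alpha_{n,i}\ge\sum_{n,i}(t_n-s_i)\alpha_{n,i}\overset{(e)}\ge\sum_nt_nV_n-M\overset{(f)}\ge xR^\circ(M)-\beta S,\tag{19}$$
where (e) uses (9), and (f) uses $t_n\ge\vartheta_n-\beta$ and (11).

**Step 5: Conclusion.** Combining (17)–(19),
$$\Lambda\,\mathbb EH(Y)\ge R^\circ(M)-\frac Sx\,\beta\ln\frac e\beta-\frac{N\xi}x .$$
Average over the seed. The mean of $H(Y)$ is at most the load under consideration. There are finitely many users and request vectors, so Fano's inequality shows that the mean of $\xi$ vanishes as $F\to\infty$. Using $\Lambda\ge1$ and (3), we obtain
$$R^\circ(M)-R^*_\bullet\le\frac Sx\Big(\Lambda-1+\beta\ln\frac e\beta\Big)=\frac{\bar V}{\tau^2}\cdot\frac{2\sqrt{\ln g}+g^{-1/2}+2-2\ln2+\ln g}{\sqrt g}.$$
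For $g\ge4$, the last numerator is at most $4\ln g$. ∎

## Appendix C: Proof of Theorem 2

In case (i), $\tau\ge\epsilon$ implies $g_{\rm wst}\to\infty$. It also implies $g_{\rm avg}\to\infty$ if $KNp_{\min}\to\infty$. Lemma 2 and Theorem 1 then give the claims. The sufficient condition on $M$ follows from (3).

For case (ii), note that $G_N(v)=n/N$ on $[V_{n+1},V_n)$. Writing $\tau_N$ for the value in (1), equations (1) and (2) become
$$\frac MN=\int_0^\infty\min\{G_N,\tau_N\sqrt{G_N}\}\,dv,\qquad R^\circ(M)=\int_0^\infty\Big(\frac{\sqrt{G_N}}{\tau_N}-1\Big)^+dv .$$
The map $z\mapsto\min\{z,t\sqrt z\}$ is 1-Lipschitz. Hence $\int\min\{G_N,t\sqrt{G_N}\}$ converges to $\int\min\{G,t\sqrt G\}$ uniformly in $t\in[0,1]$. The limit is continuous in $t$, starts at zero, and increases strictly until it reaches $\int G$. So (4) has a unique solution $\tau\in(0,1)$, and $M/N\to m$ implies $\tau_N\to\tau$.

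The map $z\mapsto(\sqrt z/t-1)^+$ vanishes at zero and is Lipschitz with constant $1/(2t^2)$. By $L^1$ convergence and dominated convergence, $R^\circ(M)$ therefore tends to the limit in (4). Also, $\bar V=\int G_N$ is bounded. Now apply Lemma 2 at the smallest active cache size and Theorem 1 at the $K$-th smallest. The two bounds have the same limit. ∎

## Appendix D: Proof of Lemma 3

Caching half of layer $N$ and all of every other layer shows that $R^\circ(M)\le1$.

For each $K$, take a minimizer of (5). Pass to a subsequence that attains the limit inferior and on which every $q_n$ converges, say to $\bar q_n$. Put $\delta_n\triangleq(1-\bar q_n)V_n$. The memory constraint gives $\sum_n\delta_n\ge N/2$.

From each of the $B$ sizes, choose a file with the largest $\delta_n$. The chosen values sum to at least $B/2$. Among chosen files with the same $\bar q_n$, keep only the largest file. The sizes are distinct powers of two, so the kept values sum to at least $B/4$.

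Let each kept file be requested by a different user. If user $l$ requests file $n$, its terms in (5) over the sets $\mathcal T\ni l$ of size $j+1$ add up to
$$(1-q_n)V_n\Pr[{\rm Bin}(K-1,q_n)=j].$$
Choose disjoint neighborhoods of the distinct values $\bar q_n$ of the kept files. When $l\in\mathcal T$ and $|\mathcal T|/K$ lies in the neighborhood of $\bar q_n$, bound the inner maximum in (5) below by the term of user $l$. By the law of large numbers, these sets contribute at least $\delta_n-o(1)$. Summing over the kept files proves the claim. ∎

## Appendix E: Proof of Lemma 4

Let $r=12c^2$ and $N=r^2=2cL$. File 1 has size $2r+1$, all other files have size $1$, and every cache has size $2r$.

For one active user, caching $2r$ units of file 1 shows that $R^*_{\rm wst}\le1$. For $L$ active users, Lemma 1 with fraction $1/2$ in layer $1$ and $1/r$ in layer $N$ shows that $R^*_{\rm wst}\le3r$.

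Suppose that some placement allows worst-case load at most $c$ for every single active user. Condition all entropies on the seed and omit the vanishing Fano terms. Then $H(W_1|Z_l)\le c$, and hence
$$H(Z_l|W_1)=H(Z_l)-I(Z_l;W_1)\le2r-(2r+1-c)=c-1 .$$
Let $R$ be the worst-case load of this placement when all users are active. Choose $2c-1$ request vectors that together name $L(2c-1)\le N-1$ distinct small files. The corresponding messages and the $L$ caches determine these files. Conditioning on $W_1$ gives
$$L(2c-1)\le(2c-1)R+L(c-1).$$
Thus $R\ge Lc/(2c-1)>L/2=3rc\ge cR^*_{\rm wst}$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, 2015.

[3] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," arXiv:2001.04810.

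[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] S. Wang, W. Li, X. Tian and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

[7] J. Zhang, X. Lin, C.-C. Wang and X. Wang, "Coded caching for files with distinct file sizes," in *Proc. IEEE ISIT*, 2015.

[8] J. Zhang, X. Lin and C.-C. Wang, "Closing the gap for coded caching with distinct file sizes," in *Proc. IEEE ISIT*, 2019.

[9] A. M. Daniel and W. Yu, "Optimization of heterogeneous coded caching," arXiv:1708.04322.

[10] Q. Wang, Y. Cui, S. Jin, J. Zou, C. Li and H. Xiong, "Optimization-based decentralized coded caching for files and caches with arbitrary sizes," arXiv:1905.01633.

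[11] Y. Deng and M. Dong, "Decentralized caching under nonuniform file popularity and size: Memory-rate tradeoff characterization," arXiv:2303.03182.

[12] Y. Deng and M. Dong, "Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands," arXiv:2103.09925.

[13] C.-H. Chang, B. Peleato and C.-C. Wang, "Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[14] Q. Yang and D. Gündüz, "Coded caching and content delivery with heterogeneous distortion requirements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] J. Hachem, N. Karamchandani and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563.

[16] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[17] J. Bennett, A. Carbery, M. Christ and T. Tao, "Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities," *Math. Res. Lett.*, vol. 17, 2010.

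[18] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[19] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.
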